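# DUAL APPROXIMATIONS WITHOUT STRICT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual finite element scheme of Hager and Ianculescu for autonomous linear systems when the cost is quadratic in the control but merely convex in the state. The scheme can converge to a wrong value. In the observable case it converges to the right one for all data exactly when the polynomial degree is at least an observability index. We then consider linear elements for polyhedral linear-quadratic problems in which every state direction is weighted or constrained, the solution is regular, and the binding constraints are independent. Here the scheme acts as a total variation penalty on the costate, and the control error is $O(h^{2/3})$. The error is $O(h)$ under an algebraic condition on the matrices. If a first order constraint violates this condition, there are data for which the exponent $2/3$ cannot be improved.

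**Key words.** duality, finite elements, locking, observability index, total variation, optimal control

TABLE OF CONTENTS

1. Introduction
2. The method
3. Locking
4. Dual formulations
5. Error estimates, I
6. Fundamental inequalities
7. Error estimates, II
8. Examples

## 1. Introduction.

In many control problems the cost involves only some of the states. This paper asks what the dual scheme of Hager and Ianculescu [10] computes for such problems. Their error estimates require uniform convexity in both state and control. Their Problem IV lacks this property, yet linear elements solved it with a first order error, and they suggested that the hypothesis could be weakened.

We find that Problem IV owes its success to its state constraint. If the constraint is deleted, linear elements return the control zero on every mesh. If it is imposed with any positive bound, even one that is never attained, the control converges with order one.

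For autonomous linear dynamics, a convex state cost, a quadratic control cost, and elements of degree $k$ on uniform meshes, we obtain the following results:

(1) An algebraic criterion for convergence, and the limit of the dual values under an interiority condition (§ 3). In the observable case the criterion is $k\ge\kappa$, where $\kappa$ is an observability index.

(2) Error estimates for polyhedral linear-quadratic problems that meet the criterion and have regular solutions (§ 5). For smooth solutions without state constraints, the sharp order is $k+1-\kappa$.

(3) For linear elements, the expansion $\gamma h+O(h^{4/3})$ of the duality gap, where $\gamma$ is a weighted total variation of the costate, and the bound $O(h^{2/3})$ for the control error (§ 7). Here we also assume that every state direction is weighted or constrained and that the binding constraints are independent.

(4) In the setting of (3), a dichotomy. A condition on the matrices gives order one. If a first order constraint violates it, then for suitable data no order above $2/3$ holds.

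Dual approximations were analyzed by Bosarge and Johnson [4], Hager [7], [9], Mathis and Reddien [12], and Hager and Ianculescu [10]. As far as we know, the existing estimates for these schemes all assume uniform convexity in the state. In [10] the squared error is bounded by the duality gap. When $\gamma>0$ that argument yields only order $1/2$, so (3) and (4) require the leading term of the gap to be identified and cancelled. The estimates of Dontchev and Hager [6] and of Bonnans and Festa [3] for Euler's method need coercivity only in the control, but they concern a primal discretization.

The failure in (1) is a form of locking; see Babuška and Suri [2]. For the double integrator it has the same mechanism as the locking of the Timoshenko beam analyzed by Arnold [1]. Its proof uses the canonical basis of Brunovský [5]. The proofs of (3) and (4) use Hoffman's error bound [11] and the independence condition of [8]. In a special case the discrete dual problem reduces to a denoising problem of the type introduced by Rudin, Osher and Fatemi [14].

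## 2. The method.

Functions of $t$ are defined on $[0,1]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $L^1$ and $L^\infty$ norms, and Var for total variation. Vector inequalities are componentwise, $\mathbf 1$ is a vector of ones, and $G_i$ is row $i$ of a matrix $G$. The letter $c$ denotes a positive constant independent of the mesh spacing $h$. All estimates are for $h$ sufficiently small.

Consider the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize}\quad e(x(1))+\int_0^1[\phi(x(t))+g(u(t),t)]\,dt\\
&\text{subject to}\quad x'=Ax+Bu,\quad x(0)=a .
\end{aligned}
$$

The matrices $A$ and $B$ are constant, and $\phi,e:R^n\to R\cup\{\infty\}$ are proper, convex and lower semicontinuous. Moreover, $g(u,t)=\frac12|u-r(t)|^2$ for $u$ in a closed convex set $U\subset R^m$ and $g=\infty$ otherwise, where $r\in L^2$. We assume that some feasible pair has finite cost. Then (P) has a unique solution $(x,u)$, whose cost is denoted by $v$.

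For a Lipschitz function $q$, put $\Lambda q=q'+A^Tq$. The *dual functional* is

$$
L(q)=-a\cdot q(0)-e^*(-q(1))-\int_0^1[\phi^*(\Lambda q)+g^*(B^Tq,t)]\,dt, \tag{2.1}
$$

where $\phi^*(y)=\sup_\xi\{y\cdot\xi-\phi(\xi)\}$. Up to the sign convention for conjugates, this is formula (8.1) of [10]. As in Rockafellar [13], we take it as the definition. The control associated with $q$ is $u_q$, the pointwise projection of $r+B^Tq$ onto $U$.

Write $\phi(\xi\,|\,y)=\phi(\xi)+\phi^*(y)-\xi\cdot y\ge0$, and similarly for $e$ and $g$. Integration by parts gives

$$
v-L(q)=e(x(1)\,|\,{-q(1)})+\int_0^1\phi(x\,|\,\Lambda q)\,dt+\int_0^1 g(u\,|\,B^Tq)\,dt . \tag{2.2}
$$

The same identity holds for any feasible pair, with its cost in place of $v$. Hence a feasible pair is optimal if the three terms vanish for some $q$.

Let $\mathcal S_h$ be the space of continuous $R^n$-valued piecewise polynomials of degree at most $k\ge1$ on the uniform mesh of spacing $h$. Mesh intervals are denoted by $J$, and $\bar f$ is the function whose value on each $J$ is the mean of $f$ over $J$. To avoid questions of existence, we let $p_h$ be *any* element of $\mathcal S_h$ such that

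$$
L(p_h)\ge\sup\{L(q):q\in\mathcal S_h\}-h^{2k+1}.
$$

Thus our results apply to every exact maximizer. Set $u_h=u_{p_h}$ and $\Delta_h=v-L(p_h)$. Since $g(u\,|\,B^Tq)\ge\frac12|u_q-u|^2$, we have

$$
\|u_h-u\|^2\le2\Delta_h. \tag{2.3}
$$

**LEMMA 2.1.** *The supremum of $L$ over the Lipschitz functions is $v$.*

*Proof.* By (2.2), $L\le v$. Replace $\phi$ and $e$ by their Moreau envelopes, which adds $\frac\varepsilon2|\cdot|^2$ to their conjugates. The new state costs are continuously differentiable, so the new problem has a $C^1$ costate $q_\varepsilon$ for which the three terms in (2.2) vanish. Its optimal value $v_\varepsilon$ is therefore at most $L(q_\varepsilon)$. As functions of the control, the new costs are coercive and weakly lower semicontinuous on $L^2$, and they increase to the cost of (P) as $\varepsilon\downarrow0$. Hence $v_\varepsilon\to v$. □

## 3. Locking.

Let $W$ be the affine hull of $\operatorname{dom}\phi^*$. We assume throughout that $0\in W$, which is true if $\phi$ is bounded below. Then $N=W^\perp$ consists of the directions along which $\phi$ is constant, and $L(q)=-\infty$ unless $\Lambda q\in W$ almost everywhere. Define $N_0=R^n$ and

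$$
N_j=\{w:\ A^iw\in N\ \text{ for }0\le i<j\}.
$$

Let $\kappa$ be the least $j\ge1$ with $N_j=N_{j+1}$. Then $N_\kappa=\bigcap_jN_j$, and this subspace is invariant under $A$. We call the problem *observable* if $N_\kappa=\{0\}$. When $\phi(\xi)=\frac12|C\xi|^2$, $\kappa$ is the observability index of the pair $(C,A)$.

We introduce the spaces

$$
V=A^kN_k,\qquad \mathcal Q=\{q\text{ Lipschitz}:\ \Lambda q\in W\text{ and }q'\perp V\text{ almost everywhere}\},
$$

and the

**DEGREE CONDITION.** $V\subset N\cap\ker A$.

Equivalently, $k\ge\kappa$ and $A^{k+1}N_\kappa=\{0\}$. For an observable problem the condition is just $k\ge\kappa$.

**THEOREM 3.1.** (a) *If the degree condition holds, then $\Delta_h\to0$ and $\|u_h-u\|\to0$.*

(b) *Suppose that some $q_0\in\mathcal Q$ satisfies $L(q_0)>-\infty$, and that $\Lambda q_0$ takes its values in a compact subset of the relative interior of $\operatorname{dom}\phi^*$. Then, whether or not the degree condition holds,*

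$$
L(p_h)\to\sup\{L(q):q\in\mathcal Q\}.
$$

(c) *Suppose that the degree condition fails, $a=0$, $0\in U$, and $\phi$ and $e$ are finite near the origin and differentiable there. Then one can add linear functions to $\phi$ and $e$, without changing $W$, and choose an analytic $r$ so that $\liminf_{h\to0}\Delta_h>0$.*

The limit in (b) is the dual value of a different control problem. Add to the dynamics a control $w(t)\in V$ that costs nothing and has mean zero. The Lagrangian gains the term $-\langle q,w\rangle$, whose infimum is $0$ if $q'\perp V$ and $-\infty$ otherwise. The hypothesis of (b) holds with $q_0=0$ if $\phi(\xi)=\frac12|C\xi|^2$ and $e$ is bounded below.

The theorem rests on the following lemma.

**LEMMA 3.2.** (i) *If $q\in\mathcal S_h$ and $\Lambda q\in W$, then $q\in\mathcal Q$.*

(ii) *For each $q\in\mathcal Q$ there is $q_I\in\mathcal Q\cap\mathcal S_h$ with $q_I(1)=q(1)$ and*

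$$
\|q_I-q\|_\infty+\|\Lambda q_I-\overline{\Lambda q}\|_\infty=O(h).
$$

(iii) *Let $s=k+1-\kappa\ge1$. If $q\in\mathcal Q$ belongs to $W^{s+1,\infty}(J)$ for each $J$, there is $q_I\in\mathcal Q\cap\mathcal S_h$ with $q_I(1)=q(1)$ and*

$$
\|q_I'-q'\|_\infty\le ch^s\max_J\|q^{(s+1)}\|_{L^\infty(J)},
$$

*where $c$ is independent of $q$.*

*Proof.* The relation $\Lambda q\in W$ says that $(w\cdot q)'=-Aw\cdot q$ for all $w\in N$. By induction,

$$
(w\cdot q)^{(i)}=(-A)^iw\cdot q\qquad\text{for }w\in N_j,\quad 0\le i\le j. \tag{3.1}
$$

Thus for $w\in N_k$ the function $w\cdot q$ is of class $C^k$, and it is a polynomial of degree at most $k$ if and only if $A^kw\cdot q$ is constant. A piecewise polynomial of degree $k$ and class $C^k$ is a polynomial. This proves (i).

For $j\ge1$, the matrix $A$ induces an injection $N_j/N_{j+1}\to N_{j-1}/N_j$. Choose a basis of $N_{\kappa-1}/N_\kappa$, apply $A$, complete the image to a basis of the next quotient, and continue. We obtain integers $1\le n_i\le\kappa$ and vectors $w_i\in N_{n_i-1}$ such that the $A^jw_i$, $0\le j<n_i$, together with a basis of $N_\kappa$, form a basis of $R^n$. Omitting the vectors $A^{n_i-1}w_i$ leaves a basis of $N$.

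Consequently, a Lipschitz $q$ with $\Lambda q\in W$ is described by two independent sets of data. The first consists of its components along $N_\kappa$, which solve an autonomous equation. The second consists of arbitrary scalar functions $\theta_i\in W^{n_i,\infty}$, which give the other components through

$$
(-A)^jw_i\cdot q=\theta_i^{(j)},\qquad 0\le j<n_i .
$$

Let $q\in\mathcal Q$. The components along $N_\kappa$, and the $\theta_i$ with $n_i>k$, are polynomials of degree at most $k$. Leave them unchanged. If $n_i\le k$, replace $\theta_i^{(n_i)}$ by its $L^2$ projection onto the discontinuous piecewise polynomials of degree $0$ in case (ii), or degree $s-1$ in case (iii). Then integrate $n_i$ times, keeping the values at $t=1$. The resulting degree is at most $k$. This defines $q_I\in\mathcal S_h$, and $q_I\in\mathcal Q$ by (i).

Since $\theta_i^{(n_i)}$ is a component of $q'$, the estimate in (iii) follows from that for the projection. In case (ii), the error in $\theta_i^{(n_i-1)}$ is Lipschitz uniformly in $h$ and vanishes at the mesh points, so $\|q_I-q\|_\infty=O(h)$. Each component of $q_I'$ either equals the corresponding component of $\overline{q'}$, or is within $O(h)$ of a component of $q'$ that is Lipschitz. Hence $q_I'=\overline{q'}+O(h)$, and (ii) follows. □

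*Proof of Theorem* 3.1. We begin with (b). By Lemma 3.2(i), $L(p_h)\le\sup_{\mathcal Q}L$. Take $q_1\in\mathcal Q$ with $L(q_1)>-\infty$, and put $q=(1-\varepsilon)q_1+\varepsilon q_0$, where $0<\varepsilon<1$. The values of $\Lambda q$, and hence those of $\overline{\Lambda q}$, lie in a compact convex subset of the relative interior of $\operatorname{dom}\phi^*$. On a neighborhood of this set in $W$, $\phi^*$ is Lipschitz. Lemma 3.2(ii) and Jensen's inequality give

$$
\int_0^1\phi^*(\Lambda q_I)\,dt\le\int_0^1\phi^*(\Lambda q)\,dt+O(h).
$$

The other terms of $L(q_I)$ converge to those of $L(q)$. Therefore

$$
\liminf L(p_h)\ge L(q)\ge(1-\varepsilon)L(q_1)+\varepsilon L(q_0).
$$

Letting $\varepsilon\to0$ proves (b).

Under the degree condition, $\Lambda q\in W$ implies $w\cdot q'=w\cdot\Lambda q-Aw\cdot q=0$ for $w\in V$. Thus

$$
\mathcal Q=\{q\text{ Lipschitz}:\ \Lambda q\in W\}. \tag{3.2}
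$$

We obtain $q_0$ by prescribing $-q_0(1)\in\operatorname{dom}e^*$ and a constant value of $\Lambda q_0$ in the relative interior of $\operatorname{dom}\phi^*$. Now (a) follows from (b), Lemma 2.1 and (2.3).

If the degree condition fails, there are $w\in V$, $y\in W$ and $y^1\in R^n$ with $w\cdot y+Aw\cdot y^1\ne0$. Add linear functions so that $\nabla\phi(0)=y$ and $\nabla e(0)=y^1$. This preserves $W$, because the original $\nabla\phi(0)$ lies in $W$. Let $\Lambda p=y$, $p(1)=-y^1$, and $r=-B^Tp$. By (2.2) the solution of (P) is $x=0$, $u=0$. Observe that $w\cdot p'(1)\ne0$.

The closed convex function $\phi(0\,|\,\cdot)$ vanishes only at $y$. Hence for each $\varepsilon>0$ it majorizes a positive multiple of $|\cdot-y|-\varepsilon$. The same is true of $e(0\,|\,\cdot)$ and $y^1$. If $\Delta_h\to0$ along a sequence, then (2.2) gives $\Lambda p_h\to y$ in $L^1$ and $p_h(1)\to p(1)$, so $p_h\to p$ uniformly. But $w\cdot p_h$ is constant by Lemma 3.2(i), and $w\cdot p$ is not. This proves (c). □

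## 4. Dual formulations.

From now on the problem is linear-quadratic with polyhedral constraints:

$$
\phi(\xi)=\tfrac12|C\xi|^2+d\cdot\xi,\qquad e(\xi)=\tfrac12|D\xi|^2+d^1\cdot\xi\qquad\text{if }G\xi\le b,
$$

both functions are $\infty$ otherwise, and $U=\{w:Hw\le\beta\}$. No rank condition is imposed on $C$ or $D$, and $G$ or $H$ may be absent. Here $N=\ker C\cap\ker G$, and the standing hypothesis $0\in W$ means that $d\perp N$. The slacks at the solution are

$$
\sigma=b-Gx,\qquad\tau=\beta-Hu.
$$

Quadratic programming duality gives

$$
\phi(x(t)\,|\,y)=\min\{\tfrac12|\eta-Cx(t)|^2+\mu\cdot\sigma(t):\ y=d+C^T\eta+G^T\mu,\ \mu\ge0\}, \tag{4.1}
$$

with a similar formula for $e$. The graph of the solution map is a finite union of polyhedra, so a minimizer can be selected measurably in $y$ and boundedly on bounded sets. When $L(p_h)>-\infty$, these minimizers and the multipliers for the projection onto $U$ give

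$$
\begin{gathered}
\Lambda p_h=d+C^T\eta_h+G^T\mu_h,\qquad -p_h(1)=d^1+D^T\eta_h^1+G^T\mu_h^1,\\
r+B^Tp_h=u_h+H^T\lambda_h,
\end{gathered} \tag{4.2}
$$

where $\mu_h,\mu_h^1,\lambda_h\ge0$ and $\lambda_h\cdot(\beta-Hu_h)=0$. Identity (2.2) becomes

$$
\Delta_h=\tfrac12E_h^2+\langle\mu_h,\sigma\rangle+\mu_h^1\cdot\sigma(1)+\langle\lambda_h,\tau\rangle, \tag{4.3}
$$

$$
E_h^2:=\|u_h-u\|^2+\|\eta_h-Cx\|^2+|\eta_h^1-Dx(1)|^2 .
$$

We have $\eta_h=Cx_h$ for any state $x_h$ produced by the pointwise minimization in [10]. Thus $E_h$ measures the error in the control and in the weighted states.

If a Lipschitz function $p$ satisfies $L(p)=v$, the same formulas show that

$$
\begin{gathered}
\Lambda p=d+C^TCx+G^T\mu,\qquad -p(1)=d^1+D^TDx(1)+G^T\mu^1,\\
r+B^Tp=u+H^T\lambda,
\end{gathered} \tag{4.4}
$$

with nonnegative multipliers satisfying $\mu\cdot\sigma=\mu^1\cdot\sigma(1)=\lambda\cdot\tau=0$. Suppose that $q(1)=p(1)$ and $\Lambda q=d+C^T\eta_q+G^T\mu_q$ with $\mu_q\ge0$. Since $u=\nabla g^*(B^Tp)$ and $\nabla g^*$ has Lipschitz constant one, (2.2) and (4.1) yield

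$$
v-L(q)\le\tfrac12\|\eta_q-Cx\|^2+\langle\mu_q,\sigma\rangle+\tfrac12\|B^T(q-p)\|^2. \tag{4.5}
$$

We shall use two hypotheses.

**REGULARITY ASSUMPTION.** *The control $u$ is Lipschitz, there is a Lipschitz $p$ with $L(p)=v$, and the multiplier $\mu$ in* (4.4) *can be chosen with bounded variation.*

**INDEPENDENCE ASSUMPTION.** *For each $t\in[0,1]$, the rows $G_iB$ with $\sigma_i(t)=0$ and the rows $H_j$ with $\tau_j(t)=0$ are together linearly independent.*

The first covers piecewise smooth solutions of the kind considered in [10, Thm. 10.2]. The second is the condition of [8]. It requires each binding state constraint to be of *first order*, that is, $G_iB\neq0$.

Under the regularity assumption, $p'$ has bounded variation and $\sigma\in W^{2,\infty}$. Since $\sigma\ge0$, the Taylor expansion used in [10, Lemma 10.3] shows that

$$
\sigma_i\le ch^2\text{ on }J\quad\text{if }\sigma_i\text{ vanishes at an interior point of }J. \tag{4.6}
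$$

## 5. Error estimates, I.

We first treat elements of arbitrary degree.

**THEOREM 5.1.** *Suppose that the degree condition holds, and let $s=k+1-\kappa$.*

(a) *If there are no state constraints and $L(p)=v$ for some $p\in C^{s+1}$, then $E_h^2\le2\Delta_h=O(h^{2s})$. Moreover, $E_h\ge ch^s$ unless $w\cdot p$ is a polynomial of degree at most $k$ for every $w\in N_{\kappa-1}$.*

(b) *With state constraints, the regularity assumption implies that $E_h^2\le2\Delta_h=O(h^s+h^3)$.*

*Proof.* (a) By (3.2), Lemma 3.2(iii) applies to $p$. The function $\Lambda(p_I-p)$ is $O(h^s)$ and takes its values in the range of $C^T$. Hence (4.5) gives the upper bound.

If $w\in N_{\kappa-1}$, then (3.1) gives $(w\cdot p)^{(\kappa)}=(-A)^{\kappa-1}w\cdot p'$, and likewise for $p_h$. Suppose that $w\cdot p$ is not a polynomial of degree at most $k$. Then $(w\cdot p)^{(\kappa)}$ is a $C^s$ function whose $s$th derivative is bounded away from zero on some interval, while $(w\cdot p_h)^{(\kappa)}$ is a piecewise polynomial of degree at most $s-1$. Thus $\|p_h'-p'\|\ge ch^s$. On the other hand, (4.2) and (4.4) imply that $\|p_h'-p'\|\le cE_h$.

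(b) Let $\tilde\eta$ be the piecewise linear interpolant of $Cx$. For a constant $R\ge0$, solve

$$
\Lambda q=d+C^T\tilde\eta+G^T(\bar\mu+Rh^s\mathbf 1),\qquad q(1)=p(1).
$$

As long as $Rh^s\le1$, the derivatives of $q$ on the mesh intervals are bounded independently of $h$ and $R$. By Lemma 3.2(iii), $\Lambda(q_I-q)=C^T\eta^0+G^T\mu^0$, where $|\eta^0|,|\mu^0|\le c_0h^s$ and $c_0$ is independent of $R$. Choose $R=c_0$. Then (4.5) applies to $q_I$ with

$$
\eta_{q_I}=\tilde\eta+\eta^0=Cx+O(h^2+h^s),\qquad \mu_{q_I}=\bar\mu+Rh^s\mathbf 1+\mu^0\ge0 .
$$

The function $\nu(t)=\int_1^t(\bar\mu-\mu)$ vanishes at the mesh points and is at most $h\operatorname{Var}_J\mu$ in norm on $J$. Hence $\|\nu\|^2\le ch^3$. The differential equation for $q-p-G^T\nu$ now gives $\|q_I-p\|\le c(h^{3/2}+h^s)$.

Finally, $\langle\bar\mu,\sigma\rangle=\langle\bar\mu-\mu,\sigma\rangle$. Component $i$ contributes only on intervals where $\bar\mu_i>0$, and (4.6) applies there. Therefore $\langle\bar\mu,\sigma\rangle\le ch^3\operatorname{Var}\mu$. Inserting these bounds in (4.5) completes the proof. □

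Thus the order $3/2$ of [10, Thm. 10.2] is recovered when $k\ge\kappa+2$. At the lowest admissible degree, part (b) gives only order $1/2$. The next two sections determine the true order for linear elements.

## 6. Fundamental inequalities.

In §§ 6 and 7 we assume that

$$
k=1\quad\text{and}\quad\ker C\cap\ker G=\{0\}. \tag{6.1}
$$

For an observable problem, this is exactly the degree condition for linear elements.

If $q\in\mathcal S_h$, then $\Lambda q$ has slope $A^Tq'$ on each mesh interval. The part of this slope outside the range of $C^T$ must be supplied by the multiplier, even where no constraint binds. To measure the cost of doing so, let $\hat J=[-\frac12,\frac12]$. A triple $(\hat\eta,\hat\mu,y)$, consisting of two bounded measurable functions on $\hat J$ and a vector, is *admissible* for $w\in R^n$ if

$$
\hat\mu\ge0,\qquad C^T\hat\eta(\hat t)+G^T\hat\mu(\hat t)=y+\hat tw\quad\text{almost everywhere on }\hat J.
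$$

For a vector of slacks $\alpha\ge0$, define

$$
\psi(\alpha,w)=\inf\Big\{\int_{\hat J}\alpha\cdot\hat\mu\,d\hat t:\ (\hat\eta,\hat\mu,y)\text{ is admissible for }w\Big\}.
$$

We need Hoffman's theorem [11]: for each matrix $M$ there is a constant $c$ such that, whenever the polyhedron $\{z:Mz\le\omega\}$ is nonempty, its distance from any point $z_0$ is at most $c|(Mz_0-\omega)_+|$.

**LEMMA 6.1.** (i) *The function $\psi$ is a seminorm in $w$ and is nondecreasing in $\alpha$.*

(ii) *There is a constant $c$, depending only on $C$ and $G$, such that the infimum is unchanged by the restriction $\|\hat\eta\|_\infty,\|\hat\mu\|_\infty,|y|\le c|w|$. In particular,*

$$
\psi(\alpha,w)\le c|\alpha||w|,\qquad|\psi(\alpha,w)-\psi(\alpha',w)|\le c|\alpha-\alpha'||w| .
$$

(iii) *If $C\zeta=0$ and $|G_i\zeta|\le\alpha_i$ for all $i$, then $\psi(\alpha,w)\ge\frac14|\zeta\cdot w|$.*

(iv) *If $w=C^T\eta+\rho G_i^T$ for a scalar $\rho$, then $\psi(\alpha,w)\le\frac12|\rho|\alpha_i$.*

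*Proof.* By (6.1), any $w$ can be written $C^T\eta+G^T\mu$. The functions $\hat\eta=\hat t\eta$ and $\hat\mu_i=\frac12|\mu_i|+\hat t\mu_i$ give an admissible triple. This proves finiteness and (iv). Admissible triples can be added, multiplied by positive scalars, and reflected in $\hat t$, which proves (i). For (iii), integrate the inequality

$$
\alpha\cdot\hat\mu\ge\pm\operatorname{sign}(\hat t)\,G\zeta\cdot\hat\mu=\pm\operatorname{sign}(\hat t)\,\zeta\cdot(y+\hat tw).
$$

For (ii), we replace any admissible triple by one that obeys the bounds and has a pointwise smaller multiplier. Let $P$ be the orthogonal projection onto $\ker C$, and put $\Gamma=PG^T$. The set

$$
\{(z,\mu):\ z=\Gamma\mu^\circ\text{ for some }\mu^\circ\text{ with }0\le\mu^\circ\le\mu\}
$$

is a projection of a polyhedral cone. It therefore has the form $\{(z,\mu):Mz\le M'\mu\}$ for fixed matrices $M$ and $M'$. For almost every $\hat t$, it contains $(0,\hat\mu(\hat t))$ and $(Py+\hat tPw,\hat\mu(\hat t))$. If $\omega$ is the componentwise essential infimum of $M'\hat\mu$, it follows that

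$$
0\le\omega,\qquad MPy\le\omega+c|w|\mathbf 1 .
$$

Hoffman's theorem provides $z$ with $Mz\le\omega$ and $|Py-z|\le c|w|$. Put $\tilde y=Py-z$.

For almost every $\hat t$ we have $z=\Gamma\mu^\circ$ with $0\le\mu^\circ\le\hat\mu(\hat t)$. Hence $\hat\mu(\hat t)-\mu^\circ$ belongs to the polyhedron

$$
\{\mu:\ 0\le\mu\le\hat\mu(\hat t),\ \ \Gamma\mu=\tilde y+\hat tPw\}.
$$

The origin violates these constraints by at most $c|w|$. By Hoffman's theorem again, the point $\tilde\mu(\hat t)$ of least norm in this polyhedron satisfies $|\tilde\mu(\hat t)|\le c|w|$. It depends continuously on the right sides, so it is measurable. Since $P\tilde y=\tilde y$, the vector $\tilde y+\hat tw-G^T\tilde\mu$ lies in $\ker P$, the range of $C^T$. It thus equals $C^T\tilde\eta$ with $|\tilde\eta|\le c|w|$, and $(\tilde\eta,\tilde\mu,\tilde y)$ is the required triple. □

Let $\underline\sigma$ be the function whose value on each $J$ is the componentwise minimum of $\sigma$ over $J$. Define the seminorms

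$$
\Psi(q)=\int_0^1\psi(\sigma,A^Tq')\,dt,\qquad\Psi_h(q)=\int_0^1\psi(\underline\sigma,A^T\overline{q'})\,dt .
$$

Lemma 6.1(i) gives $\Psi_h\le\Psi$. Under the regularity assumption we put

$$
\gamma=\Psi(p).
$$

A Lipschitz function $q$ is called *complementary* if $q(1)=p(1)$ and $\Lambda q=d+C^TCx+G^T\tilde\mu$ for a bounded $\tilde\mu\ge0$ with $\tilde\mu\cdot\sigma=0$. In particular, $p$ is complementary.

**THEOREM 6.2.** *Suppose that* (6.1) *and the regularity assumption hold. For every complementary $q$,*

$$
\tfrac12E_h^2+h\Psi_h(p_h)\le\Delta_h\le\|B^T(q-p)\|^2+h\Psi_h(q)+ch^2 . \tag{6.2}
$$

*The constant and the admissible range of $h$ depend on $q$ only through a bound for $\|\tilde\mu\|_\infty$.*

Thus the scheme behaves as though the total variation penalty $h\Psi$ had been added to the dual problem.

*Proof.* We start with the second inequality. On each $J$, let $w_J=A^T\overline{q'}$. By Lemma 6.1(ii) there is a triple $(\hat\eta_J,\hat\mu_J,y_J)$, admissible for $w_J$ and bounded independently of $J$ and $h$, such that

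$$
\int_{\hat J}\underline\sigma\cdot\hat\mu_J\,d\hat t\le\psi(\underline\sigma,w_J)+h .
$$

Given $R\ge0$ with $Rh\le1$, define $q_I\in\mathcal S_h$ by

$$
q_I(1)=p(1),\qquad\overline{\Lambda q_I}=\overline{\Lambda q}+hy_J+Rh^2G^T\mathbf 1\quad\text{on each }J.
$$

This is a trapezoidal recursion, uniquely solvable for small $h$. The nodal interpolant of $q$ has derivative $\overline{q'}$ and satisfies the recursion up to a residual $O(h)$. The discrete Gronwall inequality therefore gives

$$
\|q_I-q\|_\infty+\|q_I'-\overline{q'}\|_\infty\le ch,
$$

with $c$ independent of $R$.

At the point $t=t_J+h\hat t$, where $t_J$ is the midpoint of $J$, we have

$$
\Lambda q_I=\overline{\Lambda q_I}+h\hat tA^Tq_I'
=\overline{\Lambda q}+h(y_J+\hat tw_J)+Rh^2G^T\mathbf 1+h\hat tA^T(q_I'-\overline{q'}).
$$

By (6.1), the last term equals $C^T\eta^0+G^T\mu^0$, where $|\eta^0|,|\mu^0|\le c_0h^2$ and $c_0$ is independent of $R$. Choose $R=c_0$. Then (4.5) applies to $q_I$ with

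$$
\eta_{q_I}=C\bar x+h\hat\eta_J+\eta^0,\qquad\mu_{q_I}=\overline{\tilde\mu}+h\hat\mu_J+(Rh^2\mathbf 1+\mu^0)\ge0 .
$$

Clearly $\|\eta_{q_I}-Cx\|\le ch$. By (4.6), $\langle\overline{\tilde\mu},\sigma\rangle\le ch^2$. Since $|\sigma-\underline\sigma|\le ch$, the terms $h\hat\mu_J$ contribute at most $h\Psi_h(q)+ch^2$ to $\langle\mu_{q_I},\sigma\rangle$. Lastly, $\frac12\|B^T(q_I-p)\|^2\le\|B^T(q-p)\|^2+ch^2$. This proves the second inequality.

In particular, $L(p_h)$ is finite and (4.2) is available. On each $J$, the functions $\eta_h$ and $\mu_h$, expressed in the variable $\hat t$, belong to a triple admissible for $hA^Tp_h'$. Hence

$$
\langle\mu_h,\sigma\rangle\ge\langle\mu_h,\underline\sigma\rangle\ge h\Psi_h(p_h),
$$

and (4.3) gives the first inequality. □

Taking $q=p$, we obtain

$$
\Delta_h=O(h),\qquad E_h=O(h^{1/2}). \tag{6.3}
$$

To cancel the two penalty terms in (6.2), we must compare $p_h$ with $p$. Write $\|\rho\|_{BV}=\sup|\rho|+\operatorname{Var}\rho$.

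**LEMMA 6.3.** *Under* (6.1) *and the regularity and independence assumptions, $p_h-p=f+\rho$, where*

$$
\|f\|_1\le c(\|u_h-u\|+h),\qquad\|\rho\|_{BV}\le c(E_h+h).
$$

*Proof.* As in [8] and [10], we subtract the integrated multiplier from the costate. Put

$$
\nu(t)=\mu^1-\mu_h^1-\int_t^1(\mu_h-\mu),\qquad z=p_h-p-G^T\nu .
$$

By (4.2) and (4.4), $|z(1)|\le cE_h$ and

$$
z'=-A^T(z+G^T\nu)+C^T(\eta_h-Cx), \tag{6.4}
$$

$$
B^TG^T\nu-H^T(\lambda_h-\lambda)=u_h-u-B^Tz. \tag{6.5}
$$

The slacks are continuous. By compactness there is $\varepsilon\le\frac12$, with $1/\varepsilon$ an integer, such that on each of the overlapping intervals

$$
I_j=[1-(j+1)\varepsilon,\ 1-(j-1)\varepsilon],\qquad1\le j<1/\varepsilon,
$$

the constraints split into two groups. The *near* constraints have linearly independent rows $G_iB$, $H_i$. The *far* constraints have slack at least $\varepsilon$ throughout $I_j$.

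The far components of $\mu$ and $\lambda$ vanish on $I_j$. By (4.3) and (6.3), those of $\mu_h$ and $\lambda_h$ are $O(h)$ in $L^1(I_j)$. In particular, each far component of $\nu$ has variation $O(h)$ on $I_j$.

We claim that $z$ is $O(E_h+h)$ in $BV(I_j)$ and $\nu$ is $O(E_h+h)$ in $L^1(I_j)$, and argue by induction on $j$. There is a point of $I_j$ at which $z$ and the far components of $\nu$ are $O(E_h+h)$. For $j=1$ take $t=1$, where a far component satisfies $|\nu_i(1)|=\mu^1_{h,i}\le\Delta_h/\varepsilon$. For $j>1$, use the inductive hypothesis on $I_{j-1}\cap I_j$. Hence the far components of $\nu$ are $O(E_h+h)$ in $BV(I_j)$.

By independence, (6.5) can be solved for the near components of $\nu$ and $\lambda_h-\lambda$. On $I_j$ this gives

$$
\nu=Fz+f_0+\rho_0,
$$

where $F$ is a fixed matrix, $f_0$ is linear in $u_h-u$ and the far components of $\lambda_h$, and $\rho_0$ is linear in the far components of $\nu$. Thus $f_0$ is $O(\|u_h-u\|+h)$ in $L^1(I_j)$, and $\rho_0$ is $O(E_h+h)$ in $BV(I_j)$. We modify $f_0$ on a null set so that the identity holds everywhere. Substitution in (6.4) and Gronwall's inequality prove the claim.

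On $I_j$, the functions $f=G^Tf_0$ and $\rho=z+G^T(Fz+\rho_0)$ have the required properties. Piecing them together introduces a fixed number of jumps in $\rho$, each of size $O(E_h+h)$. □

**THEOREM 6.4.** *Under the hypotheses of Lemma* 6.3,

$$
\Psi_h(p_h)\ge\gamma-c(\|u_h-u\|+h)^{1/2}-cE_h .
$$

*Proof.* Let $\delta=(\|u_h-u\|+h)^{1/2}$. Then $h\le\delta$, and $\delta\to0$ by (6.3). By averaging, there is $t_0\in[0,\delta)$ such that the points $t_j=t_0+j\delta$ in $[0,1]$ satisfy

$$
\sum_j|f(t_j)|\le\|f\|_1/\delta\le c\delta .
$$

Let $\alpha_j$ be the componentwise minimum of $\underline\sigma$ on $K_j=[t_j,t_{j+1}]$. Then $|\alpha_j-\sigma|\le c\delta$ on $K_j$. Lemmas 6.1 and 6.3 give

$$
\Psi_h(p_h)\ge\sum_j\psi\Big(\alpha_j,A^T\!\!\int_{K_j}p_h'\Big)\ge\sum_j\psi\Big(\alpha_j,A^T\!\!\int_{K_j}p'\Big)-c(\delta+E_h).
$$

On $K_j$, the function $p'$ differs from its mean by at most $\operatorname{Var}_{K_j}p'$. Hence term $j$ of the last sum is at least

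$$
\int_{K_j}\psi(\sigma,A^Tp')\,dt-c\delta\operatorname{Var}_{K_j}p'-c\delta^2 .
$$

The two end pieces not covered by the $K_j$ contribute $O(\delta)$ to $\gamma$. Summation over $j$ completes the proof. □

## 7. Error estimates, II.

We say that state constraint $i$ is *uncoupled* if

$$
G_iA\zeta=0\quad\text{whenever }C\zeta=0\text{ and }G_i\zeta=0. \tag{7.1}
$$

In words, an unweighted displacement along the face does not change the velocity across it. The condition is automatic when $C$ is injective. Our main results for linear elements follow.

**THEOREM 7.1.** *If* (6.1) *and the regularity and independence assumptions hold, then*

$$
E_h=O(h^{2/3}),\qquad\Delta_h=\gamma h+O(h^{4/3}).
$$

**THEOREM 7.2.** *If, in addition, every state constraint that binds at some time is uncoupled, then*

$$
E_h=O(h),\qquad\Delta_h=\gamma h+O(h^2).
$$

**THEOREM 7.3.** *Let $k=1$, and let $A,B,C,G$ be any matrices satisfying* (6.1). *Suppose that* (7.1) *fails for some $i$ with $G_iB\ne0$. Then there are data, with $U=R^m$ and $r\in W^{2,\infty}$, for which the regularity and independence assumptions hold and*

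$$
\|u_h-u\|\ge\frac{c\,h^{2/3}}{\log^4(1/h)}\qquad\text{for all sufficiently small }h.
$$

*Proof of Theorem* 7.1. Take $q=p$ in (6.2) and apply Theorem 6.4. Since $E_h\to0$, we get

$$
\tfrac12E_h^2+\gamma h-ch(E_h+h)^{1/2}\le\Delta_h\le\gamma h+ch^2 .
$$

Thus $E_h^2\le ch(E_h+h)^{1/2}$, which implies $E_h\le ch^{2/3}$. The same display then gives the expansion of $\Delta_h$. □

*Proof of Theorem* 7.2. If constraint $i$ is uncoupled, then $A^TG_i^T$ has the form required in Lemma 6.1(iv). If it never binds, then $\underline\sigma_i$ is bounded away from zero. In either case,

$$
\psi(\underline\sigma,A^TG_i^T)\le c\,\underline\sigma_i .
$$

By (4.2) and (4.4),

$$
(p_h-p)'=C^T(\eta_h-Cx)-A^T(p_h-p)+\sum_iG_i^T(\mu_{h,i}-\mu_i).
$$

Take means over the mesh intervals and use the seminorm property. Together with Lemma 6.3, (4.3) and (6.3), this gives

$$
\Psi_h(p_h-p)\le c\big(\|\eta_h-Cx\|_1+\|p_h-p\|_1+\langle\mu_h+\mu,\underline\sigma\rangle\big)\le c(E_h+h).
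$$

Hence (6.2) with $q=p$ yields

$$
\tfrac12E_h^2+h\Psi_h(p)-ch(E_h+h)\le\Delta_h\le h\Psi_h(p)+ch^2 .
$$

Therefore $E_h\le ch$ and $\Delta_h=h\Psi_h(p)+O(h^2)$. Finally, $\Psi_h(p)=\gamma+O(h)$, since $|\sigma-\underline\sigma|\le ch$ and $\|p'-\overline{p'}\|_1\le h\operatorname{Var}p'$. □

*Proof of Theorem* 7.3. We construct a costate with oscillations on every scale, and show that the scheme gains by removing those of wavelength about $h^{1/3}$.

Let $i=1$, and take $a=0$, $b=(0,1,\dots,1)$, $d=-G_1^T$, $D=0$, $d^1=0$. Since (7.1) fails, there is $\zeta$ with $C\zeta=0$, $G_1\zeta=0$ and $G_1A\zeta\ne0$. Lemma 6.1(iii), applied to a small multiple of $\zeta$, shows that

$$
\psi_0:=\psi(b,A^TG_1^T)>0 .
$$

For a Lipschitz scalar function $\theta$ with $\theta(1)=0$, let $p[\theta]$ solve $\Lambda p=G_1^T\theta'$, $p(1)=0$. Since $\Lambda(p[\theta]-G_1^T\theta)=-A^TG_1^T\theta$, we have

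$$
|p[\theta](t)-G_1^T\theta(t)|\le c\int_t^1|\theta| . \tag{7.2}
$$

For $j\ge1$, let $K_j=[1-\frac1j,\,1-\frac1{j+1}]$, let $|K_j|$ be its length, and put $\ell_j=2^{-j}|K_j|$. Define $\theta(1)=0$ and

$$
\theta(t)=\frac{\ell_j^2}{\pi}\sin^2\frac{\pi(t-1+1/j)}{\ell_j},\qquad t\in K_j .
$$

Then $\theta\in W^{2,\infty}$, $|\theta'|\le\frac14$, and $\int_{K_j}|\theta'|=\frac2\pi\ell_j|K_j|$. Set $p=p[\theta]$ and $r=-B^Tp$. Relations (4.4) hold with

$$
x=0,\qquad u=0,\qquad\mu=(1+\theta',0,\dots,0),\qquad\mu^1=0 .
$$

Hence this pair is optimal, $\sigma\equiv b$, and both assumptions are satisfied.

Fix $j$, and write $K=K_j$ and $\ell=\ell_j$. Let $\theta_K$ equal $\theta$ on $K$ and zero elsewhere. The function $q=p[\theta-\theta_K]$ is complementary, with multiplier bounded by $2$. Applying (7.2) to $p-q=p[\theta_K]$, we find that

$$
\|p-q\|^2\le c\ell^4|K|,\qquad|p'-q'|=|A^T(p-q)|\le c\ell^2|K|\quad\text{off }K .
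$$

Since $|\theta|\le\ell^2$ on $K$ and to its right, (7.2) also gives $|p|,|q|\le c\ell^2$ on $K$. Thus $p'=G_1^T\theta'+O(\ell^2)$ and $q'=O(\ell^2)$ on $K$. It follows that

$$
\Psi(q)\le\gamma-\tfrac2\pi\psi_0\ell|K|+c\ell^2|K| .
$$

By Theorem 6.2, with constants independent of $j$,

$$
\Delta_h\le\gamma h-h\ell|K|\Big(\frac{2\psi_0}\pi-c\ell-\frac{c\ell^3}h\Big)+ch^2 . \tag{7.3}
$$

Let $j$ be the first index with $\ell_j^3\le\varepsilon h$. If the fixed number $\varepsilon$ is small enough, the factor in parentheses exceeds $\psi_0/\pi$ for small $h$. Since $\ell_j\ge\ell_{j-1}/6$, we have $\ell\ge ch^{1/3}$. Hence $j\le c\log(1/h)$ and $|K|\ge c/\log^2(1/h)$. By (7.3),

$$
\gamma h-\Delta_h\ge c\,h^{4/3}/\log^2(1/h).
$$

On the other hand, Theorems 6.2, 6.4 and 7.1 give

$$
\gamma h-\Delta_h\le ch(\|u_h-u\|+h)^{1/2}+ch^{5/3}.
$$

Comparing the two bounds proves the theorem. □

## 8. Examples.

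Problem IV of [10] is the case $b=1/20$ of

$$
\begin{aligned}
&\text{minimize}\quad\tfrac12x_2(1)^2+\tfrac12\int_0^1(x_1^2+u^2)\,dt\\
&\text{subject to}\quad x_1'=x_2,\quad x_2'=u,\quad x(0)=(-1,0),\quad x_2\le b .
\end{aligned}
$$

Here $\Lambda q=(q_1',\,q_2'+q_1)$. We use linear elements.

Suppose first that the constraint is deleted, so that $\kappa=2$. Finiteness of $L(q)$ requires $q_2'+q_1=0$ and $q_1(1)=0$. For $q\in\mathcal S_h$, this forces $q_1=0$ and $q_2$ constant, and then $L(q)=-q_2^2$. On every mesh the maximizer is $0$, and so is the computed control. The optimal control is not zero, since $u=p_2=0$ would give $x_1=p_1'=-p_2''=0$.

Now let $b>0$ be arbitrary. Conditions (6.1) and (7.1) and the independence assumption are immediate. We verify regularity. The control zero is strictly feasible, so there is a nonnegative measure $\mu$, supported on the contact set, such that

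$$
p_1'=x_1,\qquad p_1(1)=0,\qquad u=p_2,\qquad p_2'=\mu-p_1\quad\text{on }(0,1).
$$

Comparison with the control zero gives $\|u\|<1$. Hence $x_1<0$ on $[0,1]$ and $p_1>0$ on $[0,1)$. Thus $x_2$ is strictly concave off the contact set, which must therefore be an interval, possibly degenerate or empty. At a contact point $x_2$ has a maximum, so $u=x_2'$ cannot jump upward, and $\mu$ has no atom in $(0,1)$. Inside the contact interval $u=0$, so $\mu=p_1$ there. The regularity assumption follows.

For this problem $\psi(\alpha,w)=\frac12\alpha|w_2|$, and Theorem 7.2 gives

$$
E_h=O(h),\qquad\Delta_h=\frac h2\int_0^1(b-x_2)|x_1|\,dt+O(h^2).
$$

This proves the first order convergence observed in [10] for $u$ and $x_1$. It also shows that the $O(h^2)$ bound for the gap in [10, Thm. 10.1] does not extend to this problem.

The state $x_2$ has to be recovered in another way, for example by integrating the dynamics. Indeed, the step function $p_{h,1}'=\eta_h$ is uniformly within $O(h^{1/2})$ of $x_1$, so it never vanishes. Then $\mu_h=p_{h,2}'+p_{h,1}$ is nonnegative, affine and nonconstant on each $J$. It is thus positive almost everywhere, and pointwise minimization returns $x_{h,2}\equiv b$.

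Our second example shows that order one can fail for polynomial data. With $\theta(t)=\frac12t(1-t)$, consider

$$
\begin{aligned}
&\text{minimize}\quad\int_0^1[\tfrac12(u+\theta)^2-x_1]\,dt\\
&\text{subject to}\quad x_1'=x_2+u,\quad x_2'=0,\quad x(0)=0,\quad x_1\le0,\quad|x_2|\le1 .
\end{aligned}
$$

This has the form used in the proof of Theorem 7.3. The solution is $x=0$, $u=0$, and Theorem 7.1 applies. By (2.2),

$$
v-L(q)=\tfrac12\|q_1-\theta\|^2+\|q_2'+q_1\|_1+|q_2(1)|
$$

if $q_1'\ge-1$ and $q_1(1)\le0$, while $L(q)=-\infty$ otherwise. Minimizing over piecewise linear $q_2$ leaves exactly the denoising functional

$$
\tfrac12\|q_1-\theta\|^2+\tfrac h4\operatorname{Var}q_1 , \tag{8.1}
$$

and $u_h=p_{h,1}-\theta$.

**PROPOSITION 8.1.** *For this problem and linear elements, $\|u_h-u\|\ge ch^{5/6}$.*

*Proof.* Let $\ell=\varepsilon h^{1/3}$ with $\varepsilon$ fixed, and suppose that $\|u_h\|^2=o(\ell^5)$ along a sequence. The nodal interpolant of $\theta$ is within $h^2$ of $\theta$. Hence the intervals

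$$
[\tfrac12-3\ell,\tfrac12-2\ell],\qquad[\tfrac12-\ell,\tfrac12+\ell],\qquad[\tfrac12+2\ell,\tfrac12+3\ell]
$$

contain mesh points $t_1,t_2,t_3$ at which $p_{h,1}-\theta=o(\ell^2)$. Since $\theta=\frac18-\frac12(t-\frac12)^2$, the value of $p_{h,1}$ at $t_2$ exceeds its values at $t_1$ and $t_3$ by at least $\ell^2$.

Replace $p_{h,1}$ on $[t_1,t_3]$ by its chord. The constraints on $q_1$ are preserved, and the variation falls by at least $2\ell^2$. The first term of (8.1) rises by at most $c\ell^5$, where $c$ is absolute. After minimizing over $q_2$, we obtain an element of $\mathcal S_h$ whose dual value exceeds $L(p_h)$ by at least $h\ell^2(\frac12-c\varepsilon^3)$. For small $\varepsilon$ this is eventually greater than $h^3$, contrary to the definition of $p_h$. □

These defects belong to the formulation, and they can be removed by the classical device of adding an exact differential to the cost. Let $\omega(t)=\varepsilon[1-\exp(\chi(1-t))]$ with $\chi>2|A|$, and add

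$$
\tfrac12\omega'|x|^2+\omega\,x\cdot(Ax+Bu)
$$

to the integrand of (P). The cost of every trajectory changes by the constant $-\frac12\omega(0)|a|^2$. Since $\omega'=\chi(\varepsilon+|\omega|)$ and $\omega=O(\varepsilon)$, the new integrand is uniformly convex in $(x,u)$ for small $\varepsilon>0$, as [10] requires.

For the unmodified scheme with state constraints and $k\ge2$, we have not determined the sharp order of the control error. Theorem 5.1(b) gives only an upper bound in that case.
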